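# Learning Invariance in Deep Linear Networks with Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan and Montúfar proved that data augmentation and hard-wired invariance give the same critical points in deep linear networks with a bottleneck, for the squared error and a finite cyclic group acting unitarily. We prove this for every strictly convex loss, every compact group and every representation. The two problems also have the same local minima and Morse indices. For the cross-entropy, which they left open, the critical points define the same classifiers. The whole group is not needed: it suffices that the augmentation has the correct mean, and without this condition the conclusion generically fails. For regularization with a large penalty, we count the critical points exactly for a broad class of losses and show that the additional ones are strict saddles. Finally, for every finite group, we determine the representations and widths for which the equivalence extends to equivariant networks.

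## 1 Introduction

A symmetry of a learning task can be built into the architecture, encouraged by a penalty, or conveyed through transformed copies of the data. These methods define different optimization problems, and for a non-convex model there is no evident reason for their solutions to agree. Deep linear networks with a narrow layer are a natural test case, since their function space is the non-convex set of matrices of bounded rank.

In this model, Duan and Montúfar (2025, Theorem 3.9 and Proposition 3.10) showed that augmentation and hard-wiring have the same critical points. They work with the squared error, a unitary representation of a finite cyclic group, augmentation by the whole group, inputs of full rank, and distinct singular values. Their proof lists the critical points by means of a singular value decomposition.

No such list is available for other losses, which can have non-global local minima (Trager et al., 2020). Duan and Montúfar expect the agreement to fail in general beyond the squared error, and they leave open whether the critical points of the augmented cross-entropy are invariant. They also state that their results carry over to equivariant networks.

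We ask which hypotheses are actually responsible for the agreement. It turns out to depend on convexity, on a first-moment condition on the augmentation, and on how the group acts on the outputs.

### 1.1 Contributions

- We prove that augmentation and hard-wiring have the same critical points and local minima for every strictly convex loss and every compact group (Theorem 3.2). We also settle the cross-entropy case (Corollary 3.3). No genericity is assumed.
- These results hold for every *centered* augmentation. For any compact group, at most $d_0+1$ weighted copies of each input in $\mathbb R^{d_0}$ suffice (Proposition 3.4). Both centering and convexity are necessary (Theorem 3.7).
- We count the critical points of the strongly regularized problem for generalized linear losses, and match its local minima with those of the hard-wired problem (Theorem 3.8).
- For equivariant networks and finite groups, we find an explicit number $r^*$ such that the equivalence holds for all smooth strictly convex losses if and only if the bottleneck width is at least $r^*$ (Theorem 3.11).

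### 1.2 Related Work

**Loss landscapes.** Baldi and Hornik (1989) and Kawaguchi (2016) showed that linear networks with the squared error have no non-global local minima. Trager et al. (2020) related critical points in parameter space to those in function space, and showed that other convex losses behave differently under a bottleneck. We use their results to pass to parameter space. Kohn et al. (2025) describe the varieties of rank-bounded invariant and equivariant maps for permutation actions.

**Training dynamics.** Chen and Zhu (2023) compare the limiting directions of steerable and augmented linear networks in binary classification. Nordenfors et al. (2023) show, for general architectures, that augmented and hard-wired training have the same stationary points *among equivariant parameters*, although their stability may differ. This is a form of symmetric criticality (Palais, 1979). In the invariant linear setting we exclude non-invariant critical points and prove equality of the Morse indices in function space.

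**Invariance, regularization, and data augmentation.** It is classical that averaging over a group does not increase a convex invariant risk. This gives an invariant *global* minimizer in any class closed under averaging (Lyle et al., 2020; Orbanz, 2024; Chlon and Chlon, 2026). Our main theorem starts from the same inequality. It reaches all critical points because the average of a matrix lies in the tangent space of the rank variety at that matrix.

Klintebäck et al. (2026) identify the first-moment condition for scalar least squares without a rank constraint, and deduce that quadrature rules give exact invariance. We show that the same condition suffices for all convex losses and all ranks.

Chlon and Chlon (2026) show that a rank budget which cuts through an irreducible block can force global optima to break symmetry. Our classification concerns local minima, which can break symmetry even when the budget accommodates every equivariant map.

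## 2 Preliminaries

We use the Frobenius inner product and norm. The column and row spaces of $W$ are $\operatorname{col}W$ and $\operatorname{row}W$. The orthogonal projection onto a subspace $U$ is $P_U$. Smooth means $C^\infty$.

### 2.1 Equivariance and Invariance

Let $\rho$ be a continuous representation of a compact group $\mathcal G$ on $\mathcal X=\mathbb R^{d_0}$, not necessarily orthogonal. With $dg$ the Haar probability measure, put
$$\Pi=\int\rho(g)\,dg,\qquad d=\operatorname{rank}\Pi .$$
Then $\Pi\rho(g)=\rho(g)\Pi=\Pi=\Pi^2$. A linear map $W$ from $\mathcal X$ to $\mathcal Y=\mathbb R^p$ is *invariant* if $W\rho(g)=W$ for all $g$, or equivalently if $W=W\Pi$. Nontrivial actions on $\mathcal Y$ are treated in Section 3.4.

### 2.2 Deep Linear Neural Networks

A network with widths $d_0,\dots,d_L=p$ has parameters $\theta=(W_L,\dots,W_1)$ and represents $\mu(\theta)=W_L\cdots W_1$. Its function space is the set $\mathcal M_r$ of $p\times d_0$ matrices of rank at most $r=\min_j d_j$.

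The hard-wired network has parameter space $\Theta^{inv}=\{\theta:W_1=W_1\Pi\}$. Its function space $\mathcal M_r^{inv}$ consists of the invariant elements of $\mathcal M_r$. We write $\theta^{inv}=(W_L,\dots,W_2,W_1\Pi)$.

### 2.3 Risks and Critical Points

Fix data $(x_i,y_i)_{i=1}^n$, with input matrix $X$ and label matrix $Y$, and a real-valued loss $\ell(z,y)$. Convexity and smoothness refer to the variable $z\in\mathbb R^p$. Put $\ell_i=\ell(\cdot,y_i)$. An *augmentation* assigns to each sample a probability measure $\nu_i$ on $\mathcal G$. The three problems are to minimize
$$F(W)=\frac1n\sum_i\ell_i(Wx_i)\quad\text{on }\mathcal M_r^{inv},\tag{HW}$$
$$F^{da}(W)=\frac1n\sum_i\int\ell_i(W\rho(g)x_i)\,d\nu_i(g)\quad\text{on }\mathcal M_r,\tag{DA}$$
$$F^\lambda(W)=F(W)+\lambda\|W\Gamma\|^2\quad\text{on }\mathcal M_r.\tag{Reg}$$
Here $\Gamma$ is any matrix with $\operatorname{col}\Gamma=\ker\Pi$, such as $I-\rho(g)$ for a generator $g$ of a cyclic group. All three functions agree on invariant matrices.

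The matrices of a fixed rank form a manifold. Its tangent space at $W$ is
$$T_W=\{EW+WE':E\in\mathbb R^{p\times p},\ E'\in\mathbb R^{d_0\times d_0}\},$$
which contains $W$. We call $W$ a *critical point* of a convex function if it minimizes the function on $T_W$. For (HW) we use the subspace $T_W^{inv}$ of invariant elements of $T_W$.

If the function has gradient $N$ at $W$, criticality on $T_W$ is the usual condition
$$W^\top N=0,\qquad NW^\top=0.\tag{1}$$
Duan and Montúfar count the critical points of rank $r$. We also include lower ranks, which arise from critical points in parameter space.

Local minima are critical even without differentiability. Indeed, a convex function is locally Lipschitz, so the curves $(I+tE)W(I+tE')$ show that its directional derivatives along $T_W$ are nonnegative.

The *index* and *nullity* of a critical point are those of the Hessian on its fixed-rank manifold. A *strict saddle* is a critical point of positive index.

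## 3 Main Results

### 3.1 Critical Points with Data Augmentation

**Definition 3.1.** An augmentation is *centered* if $\int\rho(g)x_i\,d\nu_i(g)=\Pi x_i$ for every $i$. It is *spanning* if the vectors $(I-\Pi)\rho(g)x_i$, for $1\le i\le n$ and $g\in\operatorname{supp}\nu_i$, span $\ker\Pi$.

Haar augmentation is centered. If $X$ has full row rank, an augmentation is spanning whenever all $\nu_i$ are equal or all contain the identity in their support. We define the *invariance gap*
$$\Delta(W)=F^{da}(W)-F(W\Pi).$$
The following theorem is proved in Appendix A.1.

**Theorem 3.2.** *Let $\ell$ be convex and let the augmentation be centered.*

1. *An invariant matrix is a critical point, local minimum or global minimum of (DA) if and only if it is one of (HW). Each sublevel set of (DA) deformation retracts onto the corresponding sublevel set of (HW).*
2. *Every critical point $W$ of (DA) satisfies $\Delta(W)=0$. If $\ell$ is strictly convex and the augmentation is spanning, then $W$ is invariant. In that case (DA) and (HW) have the same critical points, the same local minima and the same global minima.*
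3. *If $\ell$ is $C^2$, an invariant critical point has the same index in both problems. The nullities also agree if $\ell$ has positive definite Hessian and the augmentation is spanning.*
4. *Let $\ell$ be smooth and strictly convex, and let the augmentation be spanning. Then $\theta$ is a critical point (local minimum) of $F^{da}\circ\mu$ if and only if $\mu(\theta)$ is invariant and $\theta^{inv}$ is a critical point (local minimum) of $F\circ\mu$ on $\Theta^{inv}$.*

The cross-entropy $\ell(z,y)=\log\sum_je^{z_j}-\langle y,z\rangle$, with $y$ a probability vector, is constant along $\mathbf 1=(1,\dots,1)^\top$. It therefore needs a separate statement, proved in Appendix A.2.

**Corollary 3.3.** *Consider the cross-entropy with a centered, spanning augmentation. If $W$ is a critical point (local minimum, global minimum) of (DA), then $W\Pi$ is one of (HW), and*
$$\operatorname{softmax}(Wx)=\operatorname{softmax}(W\Pi x)\qquad\text{for all }x\in\mathbb R^{d_0}.$$
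*Hence the two problems have the same critical, locally optimal and globally optimal classifiers.*

Centering involves only a first moment, whatever the loss. It can therefore be achieved with few copies.

**Proposition 3.4.** *Every data set has a centered augmentation in which each $\nu_i$ consists of at most $d_0-d+1$ atoms, one of them the identity. The bound cannot be lowered in general.*

The cross-entropy need not attain its infimum, so we also record a bound along trajectories. Both propositions are proved in Appendix A.3.

**Proposition 3.5.** *Let $\rho$ be orthogonal, $\ell$ convex and $C^1$, and the augmentation centered. At any depth, every gradient flow trajectory of $F^{da}\circ\mu$ satisfies*
$$\tfrac12\|W_1(T)(I-\Pi)\|^2+\int_0^T\Delta(\mu(\theta(t)))\,dt\le\tfrac12\|W_1(0)(I-\Pi)\|^2 .$$

### 3.2 Necessity of Centering and Convexity

**Definition 3.6.** A loss is *regular* if, up to a function of $y$, it has the form $\ell(z,y)=\varphi(z)-\langle z,y\rangle$, where $\varphi$ is smooth with positive definite Hessian and $y$ ranges over the open set $\nabla\varphi(\mathbb R^p)$.

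Examples are the squared error, the Poisson loss with positive labels, and the cross-entropy with smoothed labels and one logit fixed at zero. "Almost every $Y$" refers to Lebesgue measure. The next theorem is proved in Appendix A.4.

**Theorem 3.7.**

1. *Let $\ell$ be regular and $X$ of full row rank. Suppose that all $\nu_i$ are equal and that the augmentation is not centered. Then, for almost every $Y$, no nonzero critical point of (DA) is invariant.*
2. *Let $0<d<d_0$ and $r\ge2$. Let $\ell$ be a $C^2$ loss such that every $z$ is a nondegenerate local minimum of $\ell(\cdot,y_z)$ for some label $y_z$. If $\ell$ is not convex, then for some data set a local minimum of (HW) is not a local minimum of (DA) with Haar augmentation.*

In the setting of part 1, a common augmentation measure thus makes either all critical points invariant or, generically, none except zero.

### 3.3 Critical Points with Regularization

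Put $k=\min\{d,p\}$ and $m=\min\{d_0,p\}$. The next theorem, proved in Appendix A.5, describes the regularized landscape in terms of the hard-wired one.

**Theorem 3.8.** *Let $\ell$ be regular, $X$ of full row rank, and $1\le r\le k$. For almost every $Y$, the number $c_s$ of critical points of (HW) of rank $s$ is finite for every $s$, and the following hold for all sufficiently large $\lambda$.*

1. *The number of critical points of (Reg) of rank $r$ is exactly*
$$\sum_{s=0}^r c_s\binom{m-k}{r-s}.$$
*They lie on smooth paths in $\lambda$. Each critical point of (HW) of rank $s$ is the limit of exactly $\binom{m-k}{r-s}$ of these paths, with error $O(1/\lambda)$.*
2. *A path with $s=r$ consists of nondegenerate critical points with the index of its limit. A path with $s<r$ consists of strict saddles.*
3. *Passing to the limit is a bijection from the local minima of (Reg) to those of (HW).*

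**Remark 3.9.** For the squared error, $c_s=\binom ks$. Vandermonde's identity then gives the count $\binom mr$ of Duan and Montúfar. If $d\ge p$, then $m=k$, and strong regularization creates no additional critical points of rank $r$.

### 3.4 Critical Points of Equivariant Networks

Now let $\mathcal G$ be finite, with representations $\rho_{\mathcal X}$ and $\rho_{\mathcal Y}$. After a change of bases we may take both to be orthogonal. Put $g\cdot W=\rho_{\mathcal Y}(g)W\rho_{\mathcal X}(g)^{-1}$. The *equivariant* maps are the fixed points of this action.

Transforming inputs and labels together gives the augmented risk
$$F^{da}(W)=\frac1{|\mathcal G|}\sum_gF(g\cdot W).$$
The problem (HW) and its critical points are defined as before, with "equivariant" in place of "invariant". A task is *admissible* if its inputs span $\mathcal X$ and each $\ell_i$ is smooth and strictly convex.

**Definition 3.10.** Subrepresentations $\mathcal X'\subseteq\mathcal X$ and $\mathcal Y'\subseteq\mathcal Y$ are *matched* if, for all $g\in\mathcal G$ and $c\in\{\pm1\}$, the element $g$ acts as $cI$ on $\mathcal X'$ exactly when it acts as $cI$ on $\mathcal Y'$.

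The pair $(0,0)$ is matched, and sums of matched pairs are matched. So there is a largest matched pair $(\mathcal X^*,\mathcal Y^*)$. Set $r^*=0$ if there is no nonzero equivariant map, or if $\mathcal G$ acts on $\mathcal X^*$ by scalars. Otherwise set
$$r^*=\min\{\dim\mathcal X^*,\dim\mathcal Y^*\}.$$

The following classification is proved in Appendix A.6.

**Theorem 3.11.** *Let $r\ge1$.*

1. *If $r\ge r^*$, then for every admissible task, (DA) and (HW) have the same critical points of rank $r$ and the same local minima.*
2. *If $r<r^*$, then for some admissible task, (DA) has a nondegenerate local minimum of rank $r$ that is not equivariant.*

Being nondegenerate, the local minimum in part 2 persists under small perturbations of the inputs.

## 4 Examples

**Few copies for a continuous group.** Let $SO(3)$ act on the spherical harmonics of degree at most $J$, so that $d_0=(J+1)^2$ and $d=1$. By Proposition 3.4, $(J+1)^2$ copies of each sample suffice. A single centered measure for data of full rank must instead be a quadrature rule of degree $J$, which needs at least of order $J^3$ nodes (Klintebäck et al., 2026, Lemma 6).

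**A jump in the regularization path.** Let $C_2$ reverse the second coordinate of $\mathbb R^2$, take $r=1$, and consider
$$\tfrac12\|W-\operatorname{diag}(1,2)\|^2+\lambda\|We_2\|^2 .$$
Rescale the second column and apply the Eckart–Young theorem. The minimizer is $\operatorname{diag}(0,2/(1+2\lambda))$ for $\lambda<3/2$ and $\operatorname{diag}(1,0)$ for $\lambda>3/2$. Continuity on all of $(0,\infty)$, as stated in Theorem 3.6 of Duan and Montúfar, therefore needs a further hypothesis, such as a singular value gap.

**Values of $r^*$.** If $\rho_{\mathcal Y}$ is trivial, then $r^*=0$, in agreement with Theorem 3.2. For two faithful permutation representations of a nontrivial group, $r^*=\min\{d_0,p\}$, so the equivalence fails for every bottleneck.

For a finer example, let a generator of a cyclic group rotate $\mathcal X=\mathbb R^3$ and $\mathcal Y=\mathbb R^3$ about an axis, by angles $\alpha$ and $\beta$ respectively. Then $r^*=0$ for $(\alpha,\beta)=(2\pi/3,\pi)$, but $r^*=3$ for $(2\pi/5,4\pi/5)$. In both cases the equivariant maps are the multiples of the projection onto the axis. The hard-wired function space alone thus does not decide the question.

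## 5 Conclusion

The agreement between augmentation and hard-wired invariance in deep linear networks does not depend on the squared error. It follows from convexity and centering, and it holds even when both landscapes have non-global local minima. For regular losses and generic labels, strong regularization reproduces these minima, and its additional critical points of rank $r$ are saddles. For equivariance under a finite group, the agreement is guaranteed exactly from width $r^*$ on.

## 6 Limitations and future work

All results concern linear networks. Theorem 3.8 requires generic labels and gives no explicit threshold for $\lambda$. Proposition 3.5 controls a time average and does not assert convergence. In Theorem 3.11 the group is finite, and the losses in part 2 are constructed for the purpose. We do not settle the classification for infinite compact groups, or for one fixed loss such as the cross-entropy.

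## A Appendix

### A.1 Proof of Theorem 3.2

By centering and Jensen's inequality,
$$\Delta(W)=\frac1n\sum_i\Big[\int\ell_i(W\rho(g)x_i)\,d\nu_i(g)-\ell_i(W\Pi x_i)\Big]\ge0,\tag{2}$$
with each bracket nonnegative. Equality holds if $W$ is invariant. Thus $\pi(W)=W\Pi$ is a continuous retraction of $\mathcal M_r$ onto $\mathcal M_r^{inv}$ that does not increase $F^{da}$.

**Part 1.** The claims about local and global minima follow from this retraction. If $W$ is invariant, then $(EW+WE')\Pi=EW+WE'\Pi$. So $\pi$ also retracts $T_W$ onto $T_W^{inv}$, which gives the claim about critical points.

For $t\in[0,1]$, the matrix $W((1-t)I+t\Pi)$ has rank at most that of $W$. By convexity and (2), its risk is at most $F^{da}(W)$. This homotopy fixes invariant matrices and gives the deformation retraction.

**Part 2.** For every $W$ we have $W\Pi\in T_W$. If $W$ is critical, then $F^{da}(W)\le F^{da}(W\Pi)$, and (2) forces $\Delta(W)=0$.

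If $\ell$ is strictly convex, equality in Jensen's inequality gives $W\rho(g)x_i=W\Pi x_i$ for all $g\in\operatorname{supp}\nu_i$. Now $\rho(g)x_i-\Pi x_i=(I-\Pi)\rho(g)x_i$, and these vectors span $\ker\Pi$. Hence $W=W\Pi$. Part 1 gives the remaining assertions.

**Part 3.** Let $W$ be an invariant critical point of rank $s$. Near $W$, the map $\pi$ sends matrices of rank $s$ to invariant matrices of rank $s$. Also, the full gradient of $\Delta$ vanishes at $W$, by (2). Write $b_{i,g}=(I-\Pi)\rho(g)x_i$. Differentiating $F^{da}=F\circ\pi+\Delta$ twice and using $\int b_{i,g}\,d\nu_i=0$, we obtain for $V\in T_W$
$$\operatorname{Hess}^{da}(V)=\operatorname{Hess}^{hw}(V\Pi)+\frac1n\sum_i\int(Vb_{i,g})^\top\nabla^2\ell_i(Wx_i)\,(Vb_{i,g})\,d\nu_i(g).$$
The last term depends only on $V(I-\Pi)$. So the Hessian is block diagonal for the splitting $T_W=T_W\Pi\oplus T_W(I-\Pi)$. The second block is positive semidefinite, and it is positive definite under the additional hypotheses.

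**Part 4.** Let $W=\mu(\theta)$. If $\theta$ is critical, the variations $(I+tE)W_L$ and $W_1(I+tE')$ show that $W$ is critical, hence invariant. So in both directions we may assume that $W$ is invariant. For all $\theta'$,
$$F^{da}(\mu(\theta'))=F(\mu(\theta'^{\,inv}))+\Delta(\mu(\theta')).$$
The last term attains its minimum value $0$ at $\theta$, and $\theta'\mapsto\theta'^{\,inv}$ is a linear surjection onto $\Theta^{inv}$. This proves the claim about critical points. It also shows that $\theta$ is a local minimum whenever $\theta^{inv}$ is.

For the converse we use Trager et al. (2020, Propositions 6 and 10). For a smooth convex function composed with $\mu$, these state that a non-global local minimum $\theta$ has $\operatorname{rank}\mu(\theta)=r$, and that $\mu(\theta)$ is then a local minimum on $\mathcal M_r$. Thus, whether or not $\theta$ is global, $W$ is a local minimum of (DA), and hence of (HW). Since $\mu(\theta^{inv})=W$, continuity of $\mu$ finishes the proof. ∎

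### A.2 Proof of Corollary 3.3

Let $W$ be critical, so that $\Delta(W)=0$. The cross-entropy is strictly convex on $\mathbb R^p/\mathbb R\mathbf 1$. The argument for part 2 above therefore gives $W(I-\Pi)=\mathbf 1c^\top$ for some $c$. This proves the identity of the classifiers.

Adding a matrix $\mathbf 1v^\top$ changes neither $F^{da}$ nor its gradient. So $N=\nabla F^{da}(W)$ equals $\nabla F^{da}(W\Pi)$. Since $W\Pi$ minimizes $\Delta$, we have $0=\nabla\Delta(W\Pi)=N-N\Pi^\top$. By (1),
$$(W\Pi)^\top N=0,\qquad N(W\Pi)^\top=NW^\top=0.$$
Hence $W\Pi$ is critical for (DA), and so for (HW). If $W$ is a global minimum, then so is $W\Pi$, which has the same risk.

Let $W$ be a local minimum. If $c=0$, apply Theorem 3.2(1). Otherwise $\mathbf 1\in\operatorname{col}W$. For small $v$, the matrix $W+\mathbf 1v^\top$ then lies in $\mathcal M_r$ and has the same risk, so it is also a local minimum. Condition (1) gives $Nv=0$ for all small $v$. Thus $N=0$, and both $W$ and $W\Pi$ are global minima.

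The passage from (HW) to (DA) is Theorem 3.2(1). ∎

### A.3 Proofs of Propositions 3.4 and 3.5

**Proposition 3.4.** Let $O$ be the convex hull of the orbit of $x$. It is compact and lies in $\Pi x+\ker\Pi$, so $\dim O\le d_0-d$.

An affine function that is nonnegative on $O$ and vanishes at $\Pi x$ has Haar average zero on the orbit, so it vanishes on $O$. Thus $\Pi x$ lies in the relative interior of $O$.

If $x=\Pi x$, the identity alone suffices. Otherwise the ray from $x$ through $\Pi x$ leaves $O$ at a point $z\ne\Pi x$ of a proper face. By Carathéodory's theorem, $z$ is a convex combination of at most $d_0-d$ orbit points. Since $\Pi x$ lies strictly between $x$ and $z$, this gives the required measure.

For sharpness, let the symmetric group permute the coordinates, so that $d=1$. Centering $x=e_1$ requires all $d_0$ basis vectors. ∎

**Proposition 3.5.** Here $I-\Pi$ is an orthogonal projection. With $W=\mu(\theta(t))$, the chain rule and convexity give
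$$\frac{d}{dt}\tfrac12\|W_1(I-\Pi)\|^2=\langle\dot W_1,W_1(I-\Pi)\rangle=-\langle\nabla F^{da}(W),W-W\Pi\rangle\le-\Delta(W).$$
Integrate over $[0,T]$. ∎

### A.4 Proof of Theorem 3.7

Choose a basis adapted to $\mathcal X=\operatorname{col}\Pi\oplus\ker\Pi$. Write $W=[A,B]$, where $A$ has $d$ columns, so that invariance means $B=0$. For a regular loss, up to a constant,
$$F(A,B)=\Psi(A,B)-\langle Z_A,A\rangle-\langle Z_B,B\rangle,\qquad [Z_A,Z_B]=\tfrac1nYX^\top,$$
where $\Psi$ does not depend on $Y$. Put $F_0(A)=F(A,0)$.

If $X$ has full row rank, then $Y\mapsto(Z_A,Z_B)$ is a linear surjection. It therefore suffices to exclude null sets of pairs $(Z_A,Z_B)$. The exceptional sets below are countable unions of projections of locally closed sets. They are thus measurable, and Fubini's theorem applies.

**Lemma A.1.** *For almost every $Z_A$, every critical point $A$ of $F_0$ is nondegenerate on its fixed-rank manifold and satisfies $\operatorname{rank}\nabla F_0(A)=k-\operatorname{rank}A$. In particular, there are at most countably many critical points.*

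*Proof.* On a submanifold of Euclidean space, almost every linear perturbation of a smooth function is Morse (Guillemin and Pollack, 1974, §1.7). Apply this to each fixed-rank manifold.

Next consider the pairs $(A,N)$ of ranks $(s,t)$ with $A^\top N=0$ and $NA^\top=0$. They form a bundle over the rank-$s$ manifold, whose fiber is the set of $(p-s)\times(d-s)$ matrices of rank $t$. For $t<k-s$, its dimension is less than $s(p+d-s)+(p-s)(d-s)=pd$. Its image under the smooth map $(A,N)\mapsto\nabla_A\Psi(A,0)-N$ is therefore null. This image contains every $Z_A$ that has a critical point of rank $s$ with gradient of rank $t$. ∎

**Part 1.** In our basis $\rho(g)=\operatorname{diag}(I,\sigma(g))$. Since the common measure $\nu$ is not centered, $\bar\sigma=\int\sigma\,d\nu$ is nonzero. Direct differentiation gives $\nabla_BF^{da}(A,0)=\nabla_BF(A,0)\,\bar\sigma^\top$.

If $[A,0]$ is critical for (DA), then $A$ is critical for $F_0$, and (1) gives
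$$A^\top\big(\nabla_B\Psi(A,0)-Z_B\big)\bar\sigma^\top=0 .$$
Fix $Z_A$ as in Lemma A.1. There are countably many candidates $A$, and they do not depend on $Z_B$. Each nonzero candidate confines $Z_B$ to a proper affine subspace. The union of these subspaces is null.

**Part 2.** Choose $z,y,w$ with $w^\top\nabla^2\ell(z,y)w<0$, and nonzero vectors $a\in\operatorname{col}\Pi$ and $b\in\ker\Pi$. Take $n-1$ copies of the sample $(a,y_z)$ and one sample $(a+b,y)$.

On invariant matrices, the risk is a positive multiple of $\ell(Wa,y_z)+\ell(Wa,y)/(n-1)$. By the implicit function theorem, for large $n$ this function of $Wa$ has a local minimum $z_n$, with $z_n\to z$. Choose $\alpha$ with $\alpha^\top\Pi=\alpha^\top$ and $\alpha^\top a=1$. Then $W=z_n\alpha^\top$ is a local minimum of (HW).

Choose $\beta$ with $\beta^\top\Pi=0$ and $\beta^\top b\neq0$. The line $W+tw\beta^\top$ lies in $\mathcal M_2$. Along it, $F^{da}$ has first derivative zero at $t=0$ and second derivative
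$$\frac1n\,w^\top\nabla^2\ell(z_n,y)\,w\int(\beta^\top\rho(g)b)^2\,dg .$$
This is negative for large $n$. ∎

### A.5 Proof of Theorem 3.8

We reduce the problem to a Grassmannian by variable projection, in the spirit of Golub and Pereyra (1973). We then apply the following standard form of the Lyapunov–Schmidt reduction.

**Lemma A.2.** *Let $\Phi_\varepsilon$ be a smooth family of functions on a compact manifold. Suppose that the critical set $\mathcal C$ of $\Phi_0$ is a disjoint union of closed submanifolds, along each of which the kernel of the Hessian is the tangent space. Let $\psi$ be the restriction of $\partial_\varepsilon\Phi_\varepsilon|_{\varepsilon=0}$ to $\mathcal C$. Then:*

1. *There are finitely many of these submanifolds.*
2. *As $0\ne\varepsilon\to0$, critical points of $\Phi_\varepsilon$ accumulate only at critical points of $\psi$.*
3. *Near a nondegenerate critical point of $\psi$, the function $\Phi_\varepsilon$ has exactly one critical point for small $\varepsilon\neq0$. It extends smoothly to $\varepsilon=0$.*

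*Proof.* Take local coordinates $(u,v)$ in which one of the submanifolds is $\{v=0\}$. Then $\partial_v^2\Phi_0$ is invertible there. So $\partial_v\Phi_\varepsilon=0$ has a unique local solution $v(u,\varepsilon)$, and $v(u,0)=0$. Each submanifold is therefore open in the compact set $\mathcal C$, which gives (1).

We have $\Phi_\varepsilon(u,v(u,\varepsilon))=\text{const}+\varepsilon R(u,\varepsilon)$, with $R$ smooth and $R(\cdot,0)=\psi$. For $\varepsilon\ne0$, the critical points correspond to the zeros of $\partial_uR(\cdot,\varepsilon)$. Continuity gives (2), and the implicit function theorem gives (3). ∎

We keep the notation of Appendix A.4 and fix $Z_A$ as in Lemma A.1. Choose the basis of $\ker\Pi$ so that the penalty is $\frac\lambda2\|B\|^2$. Each $\ell_i$ is strictly convex and attains its minimum, so it is coercive. Since $X$ has full row rank, $F$ is coercive and has positive definite Hessian.

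**Step 1: reduction to the Grassmannian.** Put $\varepsilon=1/\lambda$ and $B=\varepsilon B'$. For an $r$-dimensional subspace $U\subseteq\mathbb R^p$, let $W_\varepsilon(U)=[A,\varepsilon B']$ minimize $F^\lambda$ among matrices with columns in $U$. It is the unique such matrix with
$$P_U\nabla_AF(A,\varepsilon B')=0,\qquad B'=-P_U\nabla_BF(A,\varepsilon B').$$
At $\varepsilon=0$ this system has a unique solution, whose first component $A_0(U)$ minimizes $F_0$ among matrices with columns in $U$. The Jacobian there is block triangular and invertible. Since the Grassmannian is compact, the solution is smooth in $(U,\varepsilon)$ for small $|\varepsilon|$. So are
$$\Phi_\varepsilon(U)=F(A,\varepsilon B')+\tfrac\varepsilon2\|B'\|^2,\qquad N_\varepsilon(U)=[\nabla_AF,\ \nabla_BF+B'].$$
For $\varepsilon>0$, these are the value and the gradient of $F^\lambda$ at $W_\varepsilon(U)$. Differentiating gives
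$$\partial_\varepsilon\Phi_\varepsilon(U)|_{\varepsilon=0}=-\tfrac12\|P_U\nabla_BF(A_0(U),0)\|^2.\tag{3}$$

A tangent vector at $U$ is a linear map $S:U\to U^\perp$, and $d\Phi_\varepsilon(S)=\langle N_\varepsilon,SW_\varepsilon\rangle$. Since $P_UN_\varepsilon=0$, condition (1) shows that, for $\varepsilon>0$, the subspace $U$ is critical exactly when $W_\varepsilon(U)$ is. Conversely, a critical point $W$ of rank $r$ equals $W_\varepsilon(\operatorname{col}W)$, because $T_W$ contains all matrices with columns in $\operatorname{col}W$.

Thus the rank-$r$ critical points of (Reg) correspond bijectively to the critical points $U$ of $\Phi_\varepsilon$ with $\operatorname{rank}W_\varepsilon(U)=r$.

This correspondence preserves index and nullity. Indeed, the rank-$r$ manifold is an open subset of the vector bundle $\{(U,W):\operatorname{col}W\subseteq U\}$, and the Hessian of $\Phi_\varepsilon$ is the Schur complement of the positive definite fiber block. The same statements relate $\Phi_0$ to (HW).

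**Step 2: the critical set of $\Phi_0$.** Let $A$ be a critical point of $F_0$ of rank $s\le r$, and put $N=\nabla F_0(A)$. The space $\mathcal E=(\operatorname{col}A\oplus\operatorname{col}N)^\perp$ has dimension $p-k$.

We have $A_0(U)=A$ exactly when $\operatorname{col}A\subseteq U\subseteq(\operatorname{col}N)^\perp$. So the critical set of $\Phi_0$ is the disjoint union of the possibly empty Grassmannians
$$\mathcal C_A=\{\operatorname{col}A\oplus U':\ U'\subseteq\mathcal E,\ \dim U'=r-s\}.$$
If $s=r$, then $\mathcal C_A$ is a single nondegenerate critical point with the index of $A$.

Let $s<r$ and $U=\operatorname{col}A\oplus U'\in\mathcal C_A$. Then $\mathcal E\ne0$, so $k=d$ and $\mathbb R^d=\operatorname{row}A\oplus\operatorname{row}N$. Parametrize the bundle near $(U,A)$ by
$$\big((I+S)U,\ (I+S)(A+D)\big),\qquad S:U\to U^\perp,\quad\operatorname{col}D\subseteq U.$$
Let $S_1$ and $S_2$ be the restrictions of $S$ to $\operatorname{col}A$ and to $U'$. Write uniquely $D=D_1+S_0A+D_2$, where:

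- $D_1$ has columns in $\operatorname{col}A$;
- $S_0$ maps $\operatorname{col}A$ to $U'$;
- $D_2$ has columns in $U'$ and rows in $\operatorname{row}N$.

Let $H$ be the ambient Hessian form of $F_0$ at $A$. Using $NA^\top=0$ and $N^\top S_0=0$, the second-order term of $F_0$ in these coordinates is
$$q=\tfrac12H\big(D_1+(S_0+S_1)A+D_2\big)+\langle N,(S_0+S_1)D_1\rangle+\langle N,S_2D_2\rangle .$$
On $\{S_2=0,\ D_2=0\}$, this is half the Hessian of $F_0$ on the rank-$s$ manifold, which is nondegenerate.

Consider a vector in the kernel of $q$. Pairing it with variations of $S_2$ gives $ND_2^\top=0$, so $D_2=0$. Pairing it with variations of $(D_1,S_0,S_1)$ then shows that these three vanish. Finally, pairing it with variations of $D_2$ gives $S_2^\top N=0$, which says that $S$ is tangent to $\mathcal C_A$.

Hence Lemma A.2 applies, and $c_r$ is finite. The same argument with smaller $r$ shows that every $c_s$ is finite.

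For $s<r$ we also have $N\ne0$, because $r\le k$. Taking $D_2\neq0$ and $S_2=-tND_2^\top$ with $t$ large makes $q$ negative. So the Hessian of $\Phi_0$ has a negative eigenvalue at every point of such a $\mathcal C_A$.

**Step 3: counting.** Put $C=\nabla_BF(A,0)=\nabla_B\Psi(A,0)-Z_B$, and regard $M=P_{\mathcal E}CC^\top P_{\mathcal E}$ as an operator on $\mathcal E$. Neither $A$ nor $\mathcal E$ depends on $Z_B$. So for almost every $Z_B$, and for each of the finitely many $A$, the operator $M$ has rank $\min\{p-k,d_0-d\}=m-k$ and distinct nonzero eigenvalues.

By (3), on $\mathcal C_A$ we have $\psi=\text{const}-\frac12\operatorname{tr}(P_{U'}M)$. Its critical points are the $M$-invariant subspaces $U'$. Such a point is nondegenerate when $M$ has no eigenvalue common to $U'$ and its orthogonal complement in $\mathcal E$. Let $j=\dim(U'\cap\operatorname{col}M)$.

*Case $j=r-s$.* There are $\binom{m-k}{r-s}$ such subspaces, all nondegenerate. Each continues to a unique smooth path $U_\varepsilon$ of critical points. For $\varepsilon>0$, the matrix $W_\varepsilon(U_\varepsilon)=[A_\varepsilon,\varepsilon B'_\varepsilon]$ has the rank of $[A_\varepsilon,B'_\varepsilon]$. The latter tends to $[A,-P_UC]$, whose rank is $s+j=r$. Thus $W_\varepsilon(U_\varepsilon)$ has rank $r$ for small $\varepsilon>0$, and it equals $[A,0]+O(\varepsilon)$.

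*Case $j<r-s$.* Then $M$ is singular, so $m<p$ and hence $m=d_0$. The matrix $N_0(U)=[N,P_{U^\perp}C]$ has rank
$$(k-s)+(m-k-j)=d_0-s-j>d_0-r .$$
The inequality $\operatorname{rank}N_\varepsilon>d_0-r$ persists near $(U,0)$. At any critical point there, $N_\varepsilon W_\varepsilon^\top=0$ forces $\operatorname{rank}W_\varepsilon<r$.

By Lemma A.2(2) and compactness, these cases account for all critical points when $\varepsilon$ is small. If $\mathcal C_A$ is empty, then $r-s>p-k\ge m-k$ and the binomial coefficient is zero. This proves part 1. Part 2 follows from Steps 1 and 2 and the continuity of the Hessian of $\Phi_\varepsilon$.

**Step 4: local minima.** At a local minimum of rank less than $r$, all rank-one perturbations are allowed, so the gradient vanishes. For (HW), Lemma A.1 excludes this, since $r\le k$.

For (Reg), such a point $W$ would minimize $F^\lambda$ over all matrices. Every $r$-dimensional $U\supseteq\operatorname{col}W$ would then minimize $\Phi_\varepsilon$, with $W=W_\varepsilon(U)$. As $\varepsilon\to0$, minimizers of $\Phi_\varepsilon$ approach minimizers of $\Phi_0$, where $A_0(U)$ has rank $r$ by Step 2. This is a contradiction for small $\varepsilon$.

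So all local minima of both problems have rank $r$, and part 3 follows from parts 1 and 2. ∎

### A.6 Proof of Theorem 3.11

For an admissible task, $F^{da}$ is strictly convex and $\mathcal G$-invariant. Let $\mathcal H^*$ be the space of matrices with rows in $\mathcal X^*$ and columns in $\mathcal Y^*$. It contains every equivariant $W$, since $\operatorname{row}W$ and $\operatorname{col}W$ are then isomorphic subrepresentations and hence matched.

**Lemma A.3.** *Let $W$ be a critical point of (DA) for an admissible task. If $g$ preserves $\operatorname{col}W$ or $\operatorname{row}W$, then $g\cdot W=W$. Moreover, $W\in\mathcal H^*$.*

*Proof.* The matrices with columns in $\operatorname{col}W$ lie in $T_W$, so $W$ is the unique minimizer among them. A critical point is therefore determined by its column space, and likewise by its row space. Since $g\cdot W$ is also critical, the first claim follows.

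Put $\mathcal X'=\sum_h\operatorname{row}(h\cdot W)$ and $\mathcal Y'=\sum_h\operatorname{col}(h\cdot W)$. If $g$ acts as $cI$ on $\mathcal Y'$, then it fixes each $V=h\cdot W$. Transposing $cV\rho_{\mathcal X}(g)^{-1}=V$ shows that $g$ acts as $cI$ on $\operatorname{row}V$, and so on $\mathcal X'$. The converse is symmetric. Hence $(\mathcal X',\mathcal Y')$ is matched. ∎

**Part 1.** Let $R(W)=|\mathcal G|^{-1}\sum_g g\cdot W$. This is the orthogonal projection onto the equivariant maps, and it does not increase $F^{da}$. There are three cases.

- *There is no nonzero equivariant map.* Then $R=0$. Since $0\in T_W$, strict convexity shows that the only critical point is $0$.
- *The group acts on $\mathcal X^*$ by scalars.* Then $\mathcal H^*$ is exactly the space of equivariant maps, so all critical points are equivariant. Also $R(W)=P_{\mathcal Y^*}WP_{\mathcal X^*}$.
- *We have $r\ge\min\{\dim\mathcal X^*,\dim\mathcal Y^*\}$.* Then $\mathcal H^*\subseteq\mathcal M_r$. A critical point of rank $r$ has row space $\mathcal X^*$ or column space $\mathcal Y^*$, so it is equivariant by Lemma A.3.

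In each case, critical points of rank $r$ are equivariant, and $R$ maps $\mathcal M_r$ into itself. A local minimum of (DA) of rank less than $r$ has zero gradient. It is then the unique minimizer of $F^{da}$, and so it is equivariant too.

Finally, if $W$ is equivariant, then $R$ maps $T_W$ into itself. The retraction argument for Theorem 3.2(1) now applies with $R$ in place of $\pi$. This proves part 1.

For part 2, assume $1\le r<r^*$. Let $K$ be the subgroup of elements that act on $\mathcal X^*$ as scalars. Then $K\ne\mathcal G$. These elements act by the same scalars on $\mathcal Y^*$, so $K$ fixes $\mathcal H^*$ pointwise.

**Lemma A.4.** *There exist $W\in\mathcal H^*$ of rank $r$ and vectors $\xi_0,\eta_0$ such that*
$$W\xi_0=0,\qquad W^\top\eta_0=0,\qquad \eta_0^\top(g\cdot W)\xi_0>0\quad\text{for all }g\notin K.$$

*Proof.* Since a nonzero equivariant map exists, $\mathcal X^*$ and $\mathcal Y^*$ contain copies of a common irreducible representation $\mathcal V$. We identify these copies by an equivariant isometry. Let $K_{\mathcal V}\supseteq K$ consist of the elements that act on $\mathcal V$ as a scalar $c(g)=\pm1$.

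Each of the following choices only has to avoid finitely many proper subspaces.

- Choose a unit vector $v\in\mathcal V$ that is not an eigenvector of any $g\notin K_{\mathcal V}$.
- Choose $u\in\mathcal V$, orthogonal to $v$, with $\langle gv,u\rangle\ne0$ for all $g\notin K_{\mathcal V}$. If $K_{\mathcal V}=\mathcal G$, take $u=0$.
- Choose $a\in\mathcal X^*$ and $b\in\mathcal Y^*$, orthogonal to $\mathcal V$, with $ga\ne c(g)a$ and $gb\neq c(g)b$ for all $g\in K_{\mathcal V}\setminus K$. This is possible because such a $g$ is scalar on neither $\mathcal X^*$ nor $\mathcal Y^*$.

For small $\delta>0$, put
$$\xi_0=v+a,\qquad \hat x=u+\delta(\|a\|^2v-a),$$
$$\eta_0=v+b,\qquad\hat y=u+\delta(\|b\|^2v-b).$$
Then $\langle\xi_0,\hat x\rangle=\langle\eta_0,\hat y\rangle=0$.

For $g\notin K_{\mathcal V}$, both $\langle g\xi_0,\hat x\rangle$ and $\langle g\eta_0,\hat y\rangle$ equal $\langle gv,u\rangle+O(\delta)$. For $g\in K_{\mathcal V}\setminus K$, they equal
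$$\tfrac\delta2c(g)\|ga-c(g)a\|^2\qquad\text{and}\qquad\tfrac\delta2c(g)\|gb-c(g)b\|^2 .$$
Their product is therefore positive for all $g\notin K$. Replacing $g$ by $g^{-1}$, we see that the rank-one matrix $\hat y\hat x^\top$ satisfies the three conditions.

The two linear conditions cut out of $\mathcal H^*$ a full matrix space of size $(\dim\mathcal Y^*-1)\times(\dim\mathcal X^*-1)$. Since $1\le r\le r^*-1$, this space contains matrices of rank $r$ arbitrarily close to $\hat y\hat x^\top$. The strict inequalities persist under a small perturbation. ∎

**Part 2.** The matrix $W$ of Lemma A.4 is not equivariant, because $\eta_0^\top W\xi_0=0$ and $K\neq\mathcal G$. We construct a task for which it is a local minimum. The set
$$\Omega=\{(\eta,\xi)\in\mathcal Y\times\mathcal X:\ \eta^\top(g\cdot W)\xi>\eta^\top W\xi\ \text{ for all }g\notin K\}$$
is an open neighborhood of $(\eta_0,\xi_0)$.

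Suppose that $V\in T_W$ satisfies $\eta^\top V\xi\ge0$ on $\Omega$. Since $V=EW+WE'$, we have $\eta_0^\top V\xi_0=0$. So the bilinear form $\eta^\top V\xi$ has a local minimum. Its Hessian is then positive semidefinite with trace zero, which gives $V=0$.

By separation, the functionals $V\mapsto\eta^\top V\xi$, with $(\eta,\xi)\in\Omega$, generate the dual of $T_W$ as a convex cone. Choose finitely many pairs $(\eta_i,\xi_i)_{i=1}^n$ in $\Omega$ that do so. Since $\Omega$ is open, we may also require that the matrices $\eta_i\xi_i^\top$ span $\mathbb R^{p\times d_0}$. In particular, the $\xi_i$ span $\mathcal X$.

Put $Q(V)=\sum_{i,g}\|(g\cdot V)\xi_i\|^2$. There are $\gamma_i>0$ with
$$\sum_i\gamma_i\,\eta_i^\top V\xi_i=\frac1{|K|}\,dQ(W)[V]\qquad\text{for all }V\in T_W.\tag{4}$$
To obtain strictly positive coefficients, first represent the right side minus $\sum_i\eta_i^\top V\xi_i$ with nonnegative ones.

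Let $t_i=\eta_i^\top W\xi_i$, and choose $\tau_i$ with $t_i<\tau_i<\min_{g\notin K}\eta_i^\top(g\cdot W)\xi_i$. Given $\kappa>0$, choose a smooth convex function $h_i$ that vanishes on $[\tau_i,\infty)$ and has $h_i'(t_i)=-\gamma_i$ and $h_i''(t_i)=\kappa$. It is obtained by twice integrating a nonnegative bump function supported in $(-\infty,\tau_i)$, with value $\kappa$ at $t_i$ and integral $\gamma_i$ over $[t_i,\tau_i]$.

The task
$$x_i=\xi_i,\qquad\ell_i(z)=\|z\|^2+h_i(\eta_i^\top z)$$
is admissible. For $V$ near $W$, the $h_i$ terms with $g\notin K$ vanish, so
$$n|\mathcal G|\,F^{da}(V)=Q(V)+\sum_i\sum_{g\in K}h_i\big(\eta_i^\top(g\cdot V)\xi_i\big).$$
The group $K$ fixes $W$ and preserves both $T_W$ and $dQ(W)$. By (4), the derivative of the right side at $W$ along $V\in T_W$ is
$$dQ(W)[V]-\frac1{|K|}\sum_{g\in K}dQ(W)[g\cdot V]=0.$$
So $W$ is critical.

The ambient gradient at $W$ does not depend on $\kappa$. The Hessian of $n|\mathcal G|F^{da}$ on the rank-$r$ manifold is therefore a form independent of $\kappa$, plus
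$$\kappa\sum_i\sum_{g\in K}\big(\eta_i^\top(g\cdot V)\xi_i\big)^2 .$$
This last form is positive definite, because the matrices $\eta_i\xi_i^\top$ span. For large $\kappa$, the matrix $W$ is a nondegenerate local minimum of (DA). ∎
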